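# The Informational Cost of Incentives in School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much information a school district must publish so that every student can work out her own assignment, when the district is free to choose the mechanism. There are $m$ schools with $q$ seats each and $mq$ students. We consider Pareto efficient mechanisms that guarantee the $q$ top-priority students of each school an assignment at least as good as that school. Suppose these groups are disjoint, $m$ is fixed, and $q$ grows. First, the least number of public messages is of order $q^{m-1}$, and a version of immediate acceptance (IA) attains it. Second, requiring group strategy-proofness raises this number to order $q^{m(m-1)/2}$, and top trading cycles (TTC) attains it. Thus no redesign that keeps these three properties of TTC can remove even one of its pairwise cutoffs. We also study the informational size of Feng and Liu (2024), with $n$ students, $n$ single-seat schools, and public priorities. In the worst case, every efficient and individually strategy-proof mechanism needs at least $(n^2-1)/8$ preference entries, and exponentially many distinct certificates, to secure a first choice. IA needs at most $n-1$ entries and one certificate.

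# 1 Introduction

A school district must explain its assignment to the families who receive it. Under the deferred acceptance mechanism (DA), the district can publish one cutoff per school, and each student attends her favorite school among those whose cutoffs she meets (Azevedo and Leshno, 2016). DA, however, is not Pareto efficient. The top trading cycles mechanism (TTC) is efficient, but its explanation uses a cutoff for every *pair* of schools (Leshno and Lo, 2021), and this description cannot be substantially shortened (Gonczarowski and Thomas, 2024). These results leave open whether another mechanism could have the properties of TTC and the short explanation of DA.

In this paper, we show that none can. Our starting point is Feng and Liu (2024), who bring the *informational size* of Mount and Reiter (1974) to school choice. They find that the manipulable immediate acceptance mechanism (IA) needs less information to secure a student's seat than three strategy-proof mechanisms: DA, TTC, and serial dictatorship (SD). Their comparison suggests that incentives have an informational cost. To establish such a cost, one needs what Mount and Reiter obtained for exchange economies: a lower bound for *every* mechanism that meets the designer's goals, and a mechanism that attains it.

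We take the goals to be Pareto efficiency and a weak respect for priorities: a student among the top $q$ at a school with $q$ seats must receive that school or a better one. We count the public messages needed for each student to deduce her assignment from the message, the priorities, and her own preferences. A cutoff takes on the order of $q$ values, so the exponent of $q$ in this count plays the role of the dimension of the message space. Suppose there are $m$ schools and each student is guaranteed a seat at exactly one of them. Theorems 1 and 2 give the minimal dimension exactly.

| Requirements | Minimal dimension | Attained by |
|---|---|---|
| Efficiency and guarantees | $m-1$ | IA with guarantees |
| Efficiency, guarantees, and group strategy-proofness | $m(m-1)/2$ | TTC |

Our main contribution is the lower bound in the second row. Efficiency and guarantees can be met by clearing one market for each school. Group strategy-proofness forces, on a suitable set of preference profiles, a separate balance of trade for each pair of schools.

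We then return to the measurement of Feng and Liu. For single-seat schools and first choices, Theorem 3 shows that the advantage of IA holds against every efficient and strategy-proof mechanism. It also determines, within a factor of three, the cost of protecting only each student's top $k$ choices from manipulation.

The two lower bounds use different incentive assumptions. Theorem 3 needs only individual strategy-proofness. Theorem 2 assumes group strategy-proofness, and we do not know whether the individual version would suffice there.

## 1.1 Illustrative Example

A small district shows informally where the pairwise balance comes from. There are four schools, and every student is guaranteed a seat at her home school. One resident of school 1 wants to move to school 3. Two residents of school 2 like school 1 best and, failing that, want to move to schools 3 and 4, respectively. Ann and Ben live at school 3, and Cleo lives at school 4. These three rank school 1 first, school 2 second, and home third. Everyone else likes home best.

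Let the three residents of schools 1 and 2 move to schools 3 and 4. One seat opens at school 1 and two open at school 2. Giving the seat at school 1 to any of Ann, Ben, and Cleo, and school 2 to the other two, is efficient and honors all guarantees. TTC gives the seat to Ann or Ben, because the student who vacated it went to their school.

Could a group strategy-proof mechanism give school 1 to Cleo and school 2 to Ann and Ben? Suppose, as an induction hypothesis, that the seat goes to a resident of school 3 when only one of Ann and Ben wishes to move. Let Ann declare school 2 worse than home. She cannot gain school 1 by this misreport, so she stays at home. The outcome is then the same as if she had never wished to move, so Ben receives school 1. Ben can now also declare school 2 worse than home without changing anything. Hence, when both make this declaration, Ben receives school 1 and Ann stays at home. Reversing their roles gives the opposite outcome at the same profile, a contradiction.

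In a large district, this logic fixes the number of students who move between each pair of schools. The public message then has to reveal these numbers.

## 1.2 Related Literature

Mount and Reiter (1974) show that the competitive mechanism has a message space of minimal size among a class of mechanisms that realize efficient allocations. Reichelstein and Reiter (1988) and Fadel and Segal (2009) study the additional communication that incentives require, in exchange economies and in environments with transfers. In matching, Segal (2007) and Gonczarowski et al. (2019) prove quadratic communication lower bounds for stability when both sides have private information. In our model, priorities are public.

The closest work is Gonczarowski and Thomas (2024). Our first measurement is their *concurrent representation complexity*. Their Theorem 5.5 shows that TTC needs $m^2$ bits, up to logarithmic factors, when there are enough students. This nearly matches the cutoff description of Leshno and Lo (2021). Both papers concern the TTC mechanism itself. Theorem 2 covers all efficient and group strategy-proof mechanisms that respect guarantees, and it identifies the exact exponent. Its upper bound adapts the cutoffs of Leshno and Lo.

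The upper bound in Theorem 1 rests on the classical use of prices in assignment problems (Shapley and Shubik, 1971). Cummings et al. (2016) use prices to coordinate large populations approximately with short public messages. McLennan, Takayama, and Tamura (2025) design efficient random mechanisms with guaranteed schools that are strategy-proof in the large. Ortega and Klein (2023) measure the cost of strategy-proofness in terms of student welfare.

With one seat per school and disjoint guarantees, our axioms single out TTC (Ma, 1994). Pycia and Ünver (2017), extending Pápai (2000), describe the efficient and group strategy-proof mechanisms for single-copy objects. These results do not apply to schools with many seats, and our proof uses no characterization. One step examines a top coefficient of a polynomial, an idea familiar from Rivest and Vuillemin (1976). Another shows that a certain count is the same for all mechanisms, in the spirit of the equivalence theorems of Abdulkadiroğlu and Sönmez (1998) and Bade (2020).

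# 2 Model

## 2.1 Preliminary Definitions

The set of schools is $O=\{1,\dots,m\}$, with $m\ge2$. Each school has $q$ seats, and $N$ is a set of $n=mq$ students. Student $i$ has a strict ranking $R_i$ of $O$, and $\mathscr R$ is the set of all such rankings. School $o$ has a strict priority order $\succ_o$ over $N$. Priorities are fixed and publicly known.

A *matching* $x$ assigns each student $i$ a school $x_i$, with $q$ students at each school. A *mechanism* $f$ selects a matching $f(R)$ for each profile $R\in\mathscr R^N$. Appendix A defines the particular mechanisms we use.

Let $G_o$ be the set of the $q$ students with the highest priority at $o$. We use the following properties.

- $f$ is *efficient* if $f(R)$ is never Pareto dominated for the students.
- $f$ *respects guarantees* if each $i\in G_o$ always finds $f_i(R)$ at least as good as $o$.
- $f$ is *strategy-proof* if no student can gain by misreporting.
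- $f$ is *group strategy-proof* if no set of students can misreport so that all of them are weakly better off and one is strictly better off.

All stable mechanisms respect guarantees. TTC has all four properties (Abdulkadiroğlu and Sönmez, 2003; Pápai, 2000).

We speak of *neighborhood priorities* when the sets $G_o$ are pairwise disjoint, so that they partition $N$. A student $i\in G_o$ is then a *resident* of $o$, and $h(i)=o$ is her *home*.

## 2.2 Measurements

Our first measurement concerns the whole matching. All that matters about a public message is the school that each student, with each possible ranking, deduces from it. We therefore define an *announcement* as a function $g:N\times\mathscr R\to O$. It is *correct at $R$* if
$$g(i,R_i)=f_i(R)\quad\text{for all } i\in N.$$
The *message size* $MS(f)$ is the size of the smallest set of announcements that contains a correct one for every profile. Thus $\log_2MS(f)$, rounded up, is the number of bits the district must publish. No form is imposed on announcements, and students need not be able to verify them. Our lower bounds therefore also apply when verification is required.

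Our other measurements concern one student's first choice, and we use them only when $q=1$. Suppose $i$ receives her first choice $o$ at $R$. Lengths $(\ell_j)_{j\ne i}$ *secure* this outcome if $f_i(R_i,R'_{-i})=o$ whenever each $R'_j$ agrees with $R_j$ in the first $\ell_j$ positions. The *informational size* $\widehat{IS}(f)$ is the maximum, over all such $R$ and $i$, of the least securing total $\sum_{j\ne i}\ell_j$.[1]

To allow evidence other than initial segments, fix $i$ and $R_i$. A *certificate* is a product set $\prod_{j\neq i}B_j$, with $B_j\subseteq\mathscr R$, on which $i$ always receives her first choice. It is a statement that each other student can confirm on her own. Consider the least number of certificates that cover all $R_{-i}$ at which $i$ receives her first choice. The *certificate size* $CS(f)$ is the maximum of this number over $i$ and $R_i$.

---

[1] This is the top-ranked measurement of Feng and Liu (2024). We take the smallest securing information at each profile, as in their Appendix C. We do not count priorities, since they are public here.

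---

# 3 Main Results

We begin with a restricted class of problems on which the axioms determine the flows between schools. Assume neighborhood priorities. A student's *list* is the ordered set of schools she prefers to her home. A resident of $k$ has a *ladder preference* if her list is

- $(1,\dots,t)$ for some $0\le t\le k-1$, or
- $(1,\dots,k-1,l)$ for some $l>k$, which we call her *target*,

and she ranks the schools below her home in increasing order. Students thus agree on the ranking of the better schools, and some have a personal reason to attend a lower one.

Fix a mechanism $f$ and a ladder profile $R$, and write $x=f(R)$. Let $F_{kl}$ be the number of residents of $k$ assigned to $l$. For $j<l$, define
$$S_{jl}=\#\{i\in G_j:\ i\text{ has target }l,\ x_i\ge j\},\qquad D_{lj}=\#\{i\in G_l:\ i\text{ lists }j,\ x_i\ge j\}.$$
These count the students on the two sides who want to trade between $j$ and $l$ and have not received a school with index below $j$.

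**Lemma 1.** *Under neighborhood priorities, let $f$ be efficient and group strategy-proof and respect guarantees. At every ladder profile and for all $j<l$,*
$$F_{jl}=F_{lj}=\min\{S_{jl},D_{lj}\}.$$

*Proof.* See Appendix B.2. □

Feasibility only says that as many students enter each school as leave it, which gives $m-1$ independent equations. Lemma 1 gives one equation for each pair of schools. The next two theorems show that the message size reflects exactly this difference.

**Theorem 1.**

*(i) For any priorities, the mechanism $IA^G$ is efficient, respects guarantees, and satisfies $MS(IA^G)\le(m^5q)^{m-1}$.*

*(ii) Under neighborhood priorities, every efficient mechanism $f$ that respects guarantees satisfies $MS(f)\ge(q/m)^{m-1}$.*

*Proof.* See Appendix B.3. □

The mechanism $IA^G$ runs immediate acceptance, but declines any application whose acceptance would make the guarantees impossible to honor. Although this test looks ahead at all preferences, the final matching can be announced with $m-1$ prices.

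Write $d=m(m-1)/2$.

**Theorem 2.**

*(i) For any priorities, the mechanism $TTC^G$ is efficient and group strategy-proof, respects guarantees, and satisfies $MS(TTC^G)\le m^{2m}(q+1)^d$. Under neighborhood priorities, it coincides with TTC.*

*(ii) Under neighborhood priorities, every efficient and group strategy-proof mechanism $f$ that respects guarantees satisfies*
$$MS(f)\ \ge\ \frac12\left(\frac q{m^5}\right)^{d}.$$

*Proof.* See Appendix B.4. □

Part (ii) requires more than Lemma 1. The mechanism chooses *which* students move up, and this choice affects later flows. Moreover, students use their own preferences to read an announcement, so one announcement can serve different arrays of flows. The proof shows that these two freedoms save at most a constant factor.

We next turn to the information that secures one seat. Call $f$ *$k$-strategy-proof* if no student can misreport and obtain a school that is among her true top $k$ and better than her truthful assignment. IA is 1-strategy-proof, and a strategy-proof mechanism is $k$-strategy-proof for every $k$.

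**Theorem 3.** *Let $q=1$, so that $m=n$, and let $1\le k\le n/2$.*

*(i) Every efficient and $k$-strategy-proof mechanism satisfies $\widehat{IS}(f)\ge k(n-k)/2$. In particular, every efficient and strategy-proof mechanism satisfies $\widehat{IS}(f)\ge(n^2-1)/8$.*

*(ii) The parallel mechanism $P^k$ is efficient and $k$-strategy-proof, and $\widehat{IS}(P^k)\le k(2n-k-1)/2$.*

*(iii) For all sufficiently large $n$, every efficient and 2-strategy-proof mechanism satisfies $CS(f)\ge1.1^n$.*

*Proof.* See Appendix B.5. □

Under IA with $q=1$, a student receives her first choice exactly when no student with higher priority there ranks it first. Hence $\widehat{IS}(IA)\le n-1$ and $CS(IA)=1$. By part (iii), the advantage of IA over efficient and strategy-proof mechanisms does not depend on the language in which evidence is given.

# 4 Discussion

## 4.1 Relations with Manipulability

Pathak and Sönmez (2013) and Chen and Kesten (2017) rank mechanisms by their vulnerability to manipulation. Feng and Liu (2024) observe that these rankings run against their own ranking by informational size. Theorem 3 turns this observation into a trade-off for all efficient mechanisms with single-seat schools. Protecting the top $k\le n/2$ positions from manipulation costs on the order of $nk$ preference entries. The parallel mechanism is within a factor of three of the best possible for each such $k$.

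## 4.2 Most-informative Mechanisms

Feng and Liu ask which mechanism in a class needs the least information. Under neighborhood priorities, fix $m$, minimize $\log MS(f)/\log q$ over the class, and let $q\to\infty$. The limit is $m-1$ for efficient mechanisms that respect guarantees, and $m(m-1)/2$ for those that are also group strategy-proof. Since our upper bounds hold for all priorities, neighborhood priorities are a worst case for both exponents.

Each of the three requirements is needed for the quadratic exponent. Without incentives, Theorem 1 applies. Without guarantees, SD needs at most $m!\,n^{m-1}$ announcements, which state the order and times at which schools fill. Without efficiency, leaving everyone at home needs one announcement. DA, which is strategy-proof and respects guarantees, needs at most $n^m$.

For $\widehat{IS}$, SD needs at most $n(n-1)/2$ entries. It is therefore within a factor of four of the best efficient and strategy-proof mechanism.

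## 4.3 Robustness of the Lower Bound

Theorem 2(ii) is informative only when $q$ is large relative to $m$. A weaker bound of quadratic order holds as soon as $q\ge m$, and it survives errors in the announcement.

**Proposition 1.** *Under the assumptions of Theorem 2(ii), let $q\ge m$ and $\rho=\lfloor m^2/4\rfloor$.*

*(i) $MS(f)\ge(\lfloor q/m\rfloor+1)^\rho$.*

*(ii) Suppose a set of announcements contains, for each profile, one that is wrong for at most $n/200$ students. Then the set has at least $e^{\rho/8}$ elements.*

*Proof.* See Appendix B.6. □

Equal capacities are not essential to Theorem 2(ii). Suppose each school has at least $q$ seats and as many residents as seats. Letting all but $q$ residents of each school rank home first embeds our model, so the same bound holds. The bound also applies to each realization of a lottery over mechanisms with the three properties, even if the draw is published at no cost.

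# 5 Conclusion

Under neighborhood priorities, an efficient assignment that honors guaranteed seats can be announced with $m-1$ numbers. Group strategy-proofness raises the requirement to exactly $m(m-1)/2$, and TTC is informationally efficient in this class. A district that finds TTC too hard to announce must give up one of its three properties.

Two questions remain open. The first is whether individual strategy-proofness alone forces a quadratic exponent. Our proof uses the fact that a student cannot change others' assignments without changing her own. The second is how the minimal exponent varies with the priorities when guarantees overlap or cover only some of the seats.

# Appendices

## Appendix A  Matching Mechanisms

### A.1 Immediate Acceptance, with and without Guarantees

Order all triples $(r,o,i)$ of a rank, a school, and a student: first by $r$, then by $o$, and then by $\succ_o$. Given $R$, examine in this order the triples in which $o$ is the $r$-th choice of $i$.

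IA accepts the pair $(i,o)$ if $i$ is unassigned and $o$ has a free seat.[2] The mechanism $IA^G$ accepts $(i,o)$ if some matching that honors all guarantees at $R$ contains this pair and all pairs accepted earlier.

### A.2 Top Trading Cycles

At each step, every unassigned student points to her favorite school with a free seat. Every such school points to its highest-priority unassigned student. One cycle is selected, and its students are assigned to the schools they point to.

$TTC^G$ is TTC with modified priorities. School $o$ ranks $G_o$ first, according to $\succ_o$. It then ranks the students of $G_1$ not yet listed, according to $\succ_1$, then those of $G_2$, and so on. Students with no guarantee come last, in an order common to all schools.

### A.3 Serial Dictatorship and the Parallel Mechanism

Fix an order of the students. Under SD, each student in turn takes her favorite available school.

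The mechanism $P^k$ is a common-priority version of the parallel mechanisms of Chen and Kesten (2017). In the first round, each student in turn takes her favorite available school if it is among her top $k$, and otherwise passes. In the second round, those who passed choose by SD.

---

[2] Feng and Liu (2024) let students skip schools that are already full. The two versions of IA treat first choices identically.

---

## Appendix B  Omitted Proofs

### B.1 Two Preliminary Facts

The first fact is standard (Pápai, 2000; Takamiya, 2001).

**Fact 1.** *Let $f$ be group strategy-proof. If every school that $R'_i$ ranks above $f_i(R)$ is also ranked above $f_i(R)$ by $R_i$, then $f(R'_i,R_{-i})=f(R)$.*

*Proof.* Let $a=f_i(R)$ and $b=f_i(R'_i,R_{-i})$. If $b\ne a$, strategy-proofness implies that $R'_i$ ranks $b$ above $a$. Then $R_i$ does too, and $i$ can manipulate at $R$. So $b=a$. If another student's assignment differed between the two profiles, she and $i$ could jointly manipulate at the profile she likes less. □

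For an array $S=(S_{kt})$ of nonnegative integers, write $z^S=\prod_{k,t}z_{kt}^{S_{kt}}$.

**Fact 2.** *Consider a finite set of arrays in which the sum of the first row is constant and the sum of each later row is determined by the preceding rows. The monomials $z^S$ are linearly independent as functions on the set where every row of $z$ is a probability vector.*

*Proof.* A homogeneous polynomial that vanishes on the simplex vanishes on the positive orthant, and so is zero. Hence distinct monomials of the same degree are independent on the simplex. Suppose $\sum_S\alpha_Sz^S=0$, and group the terms by their first row. All first rows have the same sum, so the coefficient of each group vanishes as a function of the other rows of $z$. Within a group, all second rows have the same sum. Repeating the argument row by row gives $\alpha_S=0$ for all $S$. □

### B.2 Proof of Lemma 1

A student is *idle* if her list is empty. She *moves up* if $x_i<h(i)$ and *stays* if $x_i=h(i)$. By the guarantees, each student stays or receives a school on her list.

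We argue by induction on $j$. Assume that the lemma holds at all ladder profiles for every pair whose smaller index is below $j$.

**Step 1: Reduction to an inequality.** At each school, the numbers of entering and leaving students are equal. Canceling the flows to and from schools below $j$ gives
$$\sum_{l>j}F_{lj}=\sum_{l>j}F_{jl},\tag{1}$$
and, for each $l>j$,
$$F_{jl}\le\sum_{k\ge j,\,k\ne l}F_{kl}=\sum_{k\ge j,\,k\ne l}F_{lk}\le D_{lj}.\tag{2}$$
The last inequality holds because a resident of $l$ who lists a school $k\ge j$ also lists $j$. Clearly $F_{jl}\le S_{jl}$, so $F_{jl}\le\min\{S_{jl},D_{lj}\}$. By (1), it suffices to prove that for every $l>j$,
$$F_{lj}\ge\min\{S_{jl},D_{lj}\}.\tag{3}$$

Suppose that (3) fails for some $l$, and fix this $l$. Call a ladder profile a *minimal counterexample* if it violates (3) with the fewest non-idle students.

**Step 2: Minimal counterexamples.** Say that a student *waits* if she is a resident of $l$, lists $j$, and stays. She then lists every $k\le j$. By efficiency, no resident of such a $k$ with target $l$ can stay, since the two could swap. Thus, at any ladder profile,
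$$\text{if someone waits, then }F_{kl}=S_{kl}\text{ for all }k\le j.\tag{4}$$

Nobody waits at a minimal counterexample. Otherwise, make a waiting student idle. By Fact 1, the matching is unchanged, and so is $S_{jl}$. By (2) and (4), the new value of $D_{lj}$ is at least $F_{jl}=S_{jl}$. Since $F_{lj}<S_{jl}$, inequality (3) still fails, which contradicts minimality.

Fix a minimal counterexample $R$. Any non-idle student who stays must be a resident of $j$ with target $l$. Indeed, making any other such student idle would preserve the matching, $S_{jl}$, and $D_{lj}$.

Now extend the list of each student who moves up so that it contains all of $1,\dots,h(i)-1$ and, if $h(i)\le j$, a target. By Fact 1, the matching is unchanged. So are $S_{jl}$, $D_{lj}$, and the set of non-idle students. We may therefore assume that, at $R$:

- every non-idle student lists all schools with index below her home;
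- every non-idle student with home at most $j$ has a target.

Let $n_k$ be the number of non-idle residents of $k$. Let $A$ be the set of non-idle residents of $l$ with $x_i>j$. Then
$$|A|=n_l-\sum_{k\le j}F_{lk}=D_{lj}-F_{lj}\ge1.\tag{5}$$
No member of $A$ waits, so each has a list strictly longer than $(1,\dots,j)$.

**Step 3: A family of profiles.** Vary $R$ in two ways. Each non-idle student with home $k\le j$ may choose any target $t>k$. Each member of $A$ may keep her *long* list or use the *short* list $(1,\dots,j)$. Call these students *variable*. All profiles in this family have the same non-idle students. By Step 2, inequality (3) holds at any of them at which someone waits.

At a profile in the family, call a variable student *free* if she moves up to a school with index at most $j$. By Fact 1, changing the choices of free students preserves the matching, and hence the set of free students. The family is therefore partitioned into *cells*. A cell fixes the choices of the non-free students and leaves the others unrestricted.

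The array $S=(S_{kt})_{k\le j,\,t>k}$ counts the targets of non-free students with home at most $j$, so it is constant on each cell. For $j'<k\le j$, the induction hypothesis gives
$$F_{kj'}=\min\Big\{S_{j'k},\ n_k-\sum_{j''<j'}F_{kj''}\Big\}.$$
Consequently,
$$\sum_{t>k}S_{kt}=n_k-\sum_{j'<k}F_{kj'}=\max\Big\{0,\ n_k-\sum_{j'<k}S_{j'k}\Big\}.\tag{6}$$
The arrays that occur thus satisfy the hypothesis of Fact 2.

Let the variable students choose independently. A resident of $k\le j$ chooses target $t$ with probability $z_{kt}$, and a member of $A$ chooses her long list with probability $\lambda$. A cell with $a$ non-free long lists and $b$ non-free short lists has probability $z^S\lambda^a(1-\lambda)^b$. Hence
$$\sum_SP_S(\lambda)\,z^S=1,\qquad\text{where }P_S(\lambda)=\sum_{\text{cells with array }S}\lambda^a(1-\lambda)^b.$$
Subtracting this identity at two values of $\lambda$ and applying Fact 2 shows that **every $P_S$ is a constant polynomial**.

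**Step 4: The contradiction.** Let $S^*$ be the array at $R$, and put $T=\sum_{k\le j}S^*_{kl}$. At $R$, we have $F_{lk}\le S^*_{kl}$ for $k<j$ and $F_{lj}<S^*_{jl}$. By (5),
$$|A|>n_l-T.$$
The cell of $R$ has $a=|A|$ and $b=0$.

Consider any cell with array $S^*$ and $b\ge1$, and any profile in it. A non-free student with a short list waits, so (3) and (4) both hold. By (4) and the induction hypothesis, $F_{lk}=S^*_{kl}$ for $k<j$. By (2) and (4), $D_{lj}\ge S^*_{jl}$, so (3) gives $F_{lj}\ge S^*_{jl}$. At least $T$ residents of $l$ therefore receive schools with index at most $j$, and
$$a+b\le n_l-T<|A|.$$

It follows that only cells with $b=0$ and $a=|A|$ contribute to the coefficient of $\lambda^{|A|}$ in $P_{S^*}$. Each contributes $1$, and the cell of $R$ is one of them. Since $|A|\ge1$, the polynomial $P_{S^*}$ is not constant. This contradicts Step 3. □

### B.3 Proof of Theorem 1

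**Part (i).** Call a school *admissible* for $i$ if she likes it at least as much as every school at which she has a guarantee. Call a matching admissible if it gives everyone an admissible school. Such a matching exists: give each student who has a guarantee her favorite guaranteed school, and fill the other seats arbitrarily.

The pairs accepted by $IA^G$ therefore extend to an admissible matching $x$. Every pair of $x$ passed the test when it was examined, so the accepted pairs are exactly those of $x$.

Give the $s$-th triple in the order of Appendix A.1 the weight $w(r,o,i)=2^{-s}$. These weights do not depend on $R$. Write $w_i(o)=w(r,o,i)$, where $r$ is the rank of $o$ in $R_i$. Each weight exceeds the sum of all later weights, so $x$ is the unique admissible matching that maximizes $\sum_iw_i(x_i)$. A Pareto improvement would be admissible and have larger weight. Hence $x$ is efficient.

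Form a directed graph on the schools. For each student $i$ and each admissible $o\ne x_i$, include an arc from $x_i$ to $o$ with length $w_i(x_i)-w_i(o)$. Moving students along a simple cycle gives another admissible matching, so every cycle has positive length. This remains true after subtracting a small $\varepsilon>0$ from every length. The negatives of shortest-path potentials then give prices $p\in\mathbb R^m$ with
$$w_i(x_i)-p_{x_i}>w_i(o)-p_o\quad\text{for all }i\text{ and all admissible }o\ne x_i.$$
Normalize $p_m=0$. The inequalities are strict, so we may also take $p$ outside all the hyperplanes
$$p_o-p_{o'}=w(r,o,i)-w(r',o',i),\qquad i\in N,\ \ o<o',\ \ 1\le r,r'\le m.$$

Let $g_p(i,R_i)$ be the admissible school that maximizes $w_i(o)-p_o$. This announcement is correct at $R$. It depends only on the region of the hyperplane arrangement that contains $p$. There are at most $n\binom m2m^2\le m^5q-1$ hyperplanes, and $v$ hyperplanes divide $\mathbb R^{m-1}$ into at most $(v+1)^{m-1}$ regions. The bound follows.

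**Part (ii).** Let each resident of every $l>1$ have a fixed ranking with list $(1)$. Take nonnegative integers $y_1,\dots,y_m$ with sum $q$. For each $l>1$, let $y_l$ residents of school 1 have list $(l)$, and let the other $y_1$ be idle.

Suppose that a resident of school 1 who lists $l$ stays. Then fewer than $y_l\le q$ students enter $l$, so a resident of $l$ stays as well, and the two could swap. By efficiency, exactly $y_l$ students therefore enter $l$, and exactly $y_l$ residents of $l$ receive school 1.

The rankings of the residents of $l>1$ do not depend on $y$, so different vectors $y$ require different announcements. There are $\binom{q+m-1}{m-1}\ge(q/m)^{m-1}$ such vectors. □

### B.4 Proof of Theorem 2

**Part (i).** As an instance of TTC, the mechanism $TTC^G$ is efficient and group strategy-proof. While a student of $G_o$ remains, each seat that $o$ gives away removes a student of $G_o$. So $o$ always has at least as many free seats as there are unassigned students in $G_o$, and guarantees are respected. Under neighborhood priorities, these two numbers are equal, because their sums over $o$ are equal. School $o$ then points only within $G_o$, and $TTC^G$ coincides with TTC.

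Let $o_1,\dots,o_m$ be the order in which schools fill, with ties broken arbitrarily. Let $A_j$ be the set of students assigned by the end of the step at which $o_j$ fills, so that $A_m=N$. If $j$ is the least index with $i\in A_j$, then $i$ receives her favorite school in $\{o_j,\dots,o_m\}$. The order and the sets $A_1,\dots,A_{m-1}$ thus define a correct announcement.

When a student is assigned, either she is the $\succ_b$-highest unassigned member of some $G_b$, or all students with guarantees are gone and she is first in the common order. Hence $A_j$ takes one of two forms:

- a union of initial segments of the sets $G_b$, where the segments for $o_1,\dots,o_j$ are complete;
- all students with guarantees, together with an initial segment of the others.

Given the order of the schools, this leaves at most $(q+1)^{m-j}+n\le(m+1)(q+1)^{m-j}$ possibilities for each $j<m$. Therefore
$$MS(TTC^G)\le m!\,(m+1)^{m-1}(q+1)^d\le m^{2m}(q+1)^d.$$

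**Part (ii).** Consider all ladder profiles in which every student $i$ lists all of $1,\dots,h(i)-1$. Call a student *plain* if she has no target, and *free* if she moves up. By Fact 1, these profiles are again partitioned into cells. Each cell fixes the reports of the non-free students, leaves those of the free students unrestricted, and has a single outcome.

**Step 1: Counting cells.** Extend the array $S$ by letting $S_{kk}$ be the number of plain, non-free residents of $k$. Lemma 1 and the calculation leading to (6) show that the row sums are
$$L_k\equiv\sum_{t\ge k}S_{kt}=\max\Big\{0,\ q-\sum_{j<k}S_{jk}\Big\}.\tag{7}$$
We claim that, for every nonnegative integer array $S=(S_{kt})_{k\le t}$ satisfying (7), the number of cells with array $S$ is
$$H(S)=\prod_{k=1}^m\binom{L_k}{S_{kk},\dots,S_{km}}.\tag{8}$$

Independently, let each resident of $k$ be plain with probability $z_{kk}$ and have target $t$ with probability $z_{kt}$. The probabilities of the cells sum to one, so
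$$\sum_S\#\{\text{cells with array }S\}\,z^S=1.$$
We also have $\sum_SH(S)z^S=1$, by applying the multinomial theorem to row $m$, then to row $m-1$, and so on. Fact 2 gives (8).

**Step 2: Weighting cells.** Let $K=\lfloor q/m^5\rfloor$. Each $y=(y_{kt})_{k<t}\in\{0,\dots,K\}^d$ determines an array satisfying (7), with $S_{kt}=y_{kt}$ for $k<t$ and
$$S_{kk}=q-\sum_{j<k}y_{jk}-\sum_{t>k}y_{kt}\ge q/2.$$
Call the cells with such arrays *small*, and write $H(y)$ for $H(S)$. In a small cell, $D_{kj}\ge q-(m-1)K\ge K$, so Lemma 1 gives
$$F_{kj}=y_{jk}\quad\text{for all }j<k.\tag{9}$$

Give each small cell the weight $1/H(y)$. By (8), the total weight is $(K+1)^d\ge(q/m^5)^d$.

The *representative* of a cell is its profile in which all free students are plain. An announcement *covers* a cell if it is correct at the representative. It remains to show that one announcement covers small cells of total weight at most $2$.

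**Step 3: The cells covered by one announcement.** Fix an announcement $g$, and let $\gamma(i)$ be the school it gives to $i$ when she is plain. Define
$$U=\{i:\gamma(i)<h(i)\},\qquad u_{jk}=\#\{i\in G_k:\gamma(i)=j\}\quad(j<k).$$
Consider a small cell covered by $g$. Each free student receives $\gamma(i)$ and so belongs to $U$. A plain non-free student stays, so she does not belong to $U$. Thus every non-free member of $U$ has a target. Call these students the *exceptions* of the cell.

By (9), $u_{jk}-y_{jk}$ is the number of exceptions in $G_k$ with $\gamma(i)=j$. So $y\le u$, and the number of exceptions is
$$s=\sum_{j<k}(u_{jk}-y_{jk}).$$
In particular, $s$ is determined by $y$, and at most $d^s$ vectors $y$ yield a given $s$.

Fix $y$. We bound the number of covered cells with this vector in two stages.

*Reports outside $U$.* All students outside $U$ are non-free, so the cell fixes their reports. Let $a_{kt}$ be the number of exceptions with home $k$ and target $t$, and let $a_k=\sum_ta_{kt}$. There are at most $d^s$ possible arrays $a$. Given $a$, the number of ways to assign reports outside $U$ is
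$$\prod_k\binom{L_k-a_k}{S_{kk},\ y_{k,k+1}-a_{k,k+1},\ \dots,\ y_{km}-a_{km}}.$$
Its ratio to $H(y)$ is
$$\prod_k\left[\frac{(L_k-a_k)!}{L_k!}\prod_{t>k}\frac{y_{kt}!}{(y_{kt}-a_{kt})!}\right]\le\left(\frac{K}{q/2}\right)^s\le\left(\frac2{m^5}\right)^s,$$
because $y_{kt}\le K$ and $L_k-a_k\ge S_{kk}\ge q/2$.

*Cells with the same reports outside $U$.* Fix those reports. Let each member of $U$ with $h(i)<m$ choose a target uniformly and independently. Residents of $m$ are necessarily plain. A covered cell with these outside reports contains the random profile exactly when its $s$ exceptions choose their prescribed targets. This has probability at least $m^{-s}$. Since cells are disjoint, there are at most $m^s$ such cells.

The covered cells with vector $y$ therefore have total weight at most $d^s(2/m^5)^sm^s$. Summing over $y$ and using $d\le m^2/2$, the weight covered by $g$ is at most
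$$\sum_{s\ge0}\left(\frac{2d^2}{m^4}\right)^s\le\sum_{s\ge0}2^{-s}=2.$$
Every small cell must be covered, so $MS(f)\ge\frac12(q/m^5)^d$. □

### B.5 Proof of Theorem 3

**Part (i).** Let $R$ be the profile at which everyone ranks the schools $1,2,\dots,n$, and write $o=n$. Let $R^\ell$ be the ranking obtained by moving $o$ to position $\ell+1$.

At $(R^0_i,R_{-i})$, student $i$ ranks $o$ first and everyone else ranks it last. By efficiency, $i$ receives $o$. Choose securing lengths $(\ell_{ij})_{j\ne i}$ with sum at most $\widehat{IS}(f)$.

Fix $0\le\ell<k$. Let $W_j$ be the set of the $\ell$ students who receive schools $1,\dots,\ell$ at $(R^\ell_j,R_{-j})$. We claim that, for distinct $i$ and $j$,
$$i\notin W_j\text{ and }j\notin W_i\quad\Longrightarrow\quad\ell_{ij}>\ell\text{ or }\ell_{ji}>\ell.$$

Suppose not, and consider the profile $Q$ at which $i$ and $j$ both report $R^\ell$ and the others report as in $R$. Student $i$ does not receive any of $1,\dots,\ell$ at $Q$. Otherwise, since $i\notin W_j$, she could manipulate at $(R^\ell_j,R_{-j})$ and obtain one of her top $k$ schools.

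On the other hand, $\ell_{ij}\le\ell$, so $i$ can obtain $o$ at $Q$ by reporting $R^0$. She ranks $o$ in position $\ell+1\le k$. By $k$-strategy-proofness, she receives $o$ at $Q$. By symmetry, so does $j$, which is impossible.

At most $n\ell$ unordered pairs fail the premise of the claim. Hence at least $\binom n2-n\ell$ ordered pairs have $\ell_{ij}>\ell$. Summing over $\ell$,
$$n\,\widehat{IS}(f)\ge\sum_{i\ne j}\ell_{ij}\ge\sum_{\ell=0}^{k-1}\left[\binom n2-n\ell\right]=\frac{nk(n-k)}2.$$
Taking $k=\lfloor n/2\rfloor$ gives the bound for strategy-proof mechanisms.

**Part (ii).** Under $P^k$, each student takes her favorite available school at the moment she is assigned. The outcome is thus an SD outcome for some order, and is efficient. If a student prefers one of her top $k$ schools to her assignment, that school was taken before her first turn, independently of her report. Hence $P^k$ is $k$-strategy-proof.

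A student who receives her first choice does so in the first round. Given the earlier actions, the first-round action of the $t$-th student is determined by her first $\min\{t,k\}$ entries. Therefore
$$\widehat{IS}(P^k)\le\sum_{t=1}^{n-1}\min\{t,k\}=\frac{k(2n-k-1)}2.$$

**Part (iii).** Let $n\ge6$ and $p=n-1$. Fix a school $o$ and a ranking $R^0$ with $o$ first. For each $v\ne o$, fix a ranking with $v$ first and $o$ second. We identify a profile of such rankings with its vector of first choices.

A map from $N\setminus\{i\}$ to $O\setminus\{o\}$ is a *near-bijection* if exactly one pair of students shares a value. Call it *bad for $i$* if $i$ does not receive $o$ when she reports $R^0$ against it.

Take a vector of first choices for all $n$ students in which two values occur twice each and no other value is repeated. In each of the two pairs, someone misses her first choice, and at most one of these students receives $o$. So one of the four students, say $i$, receives neither of her top two schools. By 2-strategy-proofness, the vector of the other students is bad for $i$.

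Choose such a vector uniformly and delete one of its four paired students uniformly. The result is uniform over all pairs consisting of a student and a near-bijection, since each such pair has $n-3$ extensions. Hence there is a student $i$ for whom at least a quarter of the near-bijections are bad. Fix her.

A bijection from $N\setminus\{i\}$ to $O\setminus\{o\}$ admits $p(p-1)$ changes of a single value. Each change yields a near-bijection, and each near-bijection arises in exactly two ways. On average, at least a quarter of the changes are therefore bad. It follows that at least $1/7$ of all bijections are *fragile*, meaning that at least $1/8$ of their changes are bad.

By efficiency, $i$ receives $o$ against every bijection, so all fragile bijections must be covered by certificates. Consider a certificate that contains one, and let $V_j$ be the set of values it allows for student $j$. It excludes every bad change, so
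$$\sum_j|V_j|\le p^2-\frac{p(p-1)}8\le0.9\,p^2.$$

By Brègman's (1973) theorem, the number of bijections $\pi$ with $\pi(j)\in V_j$ for all $j$ is at most $\prod_j(|V_j|!)^{1/|V_j|}$. The inequalities $v!\le ev(v/e)^v$ and $e^t\le1+2t$ for $t\in[0,1]$ give
$$(v!)^{1/v}\le\frac{v+2+2\ln p}{e}\quad\text{for }1\le v\le p.$$
By the inequality of arithmetic and geometric means, the certificate contains at most
$$\left(\frac{0.9p+2+2\ln p}{e}\right)^p\le(0.9+o(1))^p\,p!$$
bijections. Thus $CS(f)\ge\frac17(10/9-o(1))^{n-1}$, which exceeds $1.1^n$ for large $n$. □

### B.6 Proof of Proposition 1

Let $r=\lfloor m/2\rfloor$ and $K=\lfloor q/m\rfloor$, so that $\rho=r(m-r)$. For $y=(y_{kt})_{k\le r<t}\in\{0,\dots,K\}^\rho$, let $y_{kt}$ residents of $k$ have target $t$. Let everyone else be plain, as in Appendix B.4.

Nobody has a target in $\{1,\dots,r\}$. By Lemma 1, no resident of these schools moves up, so $S_{kt}=y_{kt}$. Also $D_{tk}\ge q-(k-1)K\ge K$. Lemma 1 now gives $F_{tk}=y_{kt}$.

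Residents of schools $t>r$ have the same rankings at all these profiles. An announcement therefore determines the number $u_{kt}$ of residents of $t$ that it sends to $k$. If it is correct at the profile for $y$, then $u=y$. This proves (i).

If the announcement is wrong for at most $n/200$ students, then $\|u-y\|_1\le n/100$. Two vectors served by one announcement are thus within distance $n/50$. By Hoeffding's inequality, a Hamming ball of radius $\rho/4$ contains at most a fraction $e^{-\rho/8}$ of $\{0,K\}^\rho$. A greedy choice therefore gives at least $e^{\rho/8}$ vectors that differ pairwise in at least $\rho/4$ coordinates. Since $\rho\ge2m^2/9$ and $K\ge q/(2m)$, their pairwise $\ell_1$ distances are at least $\rho K/4\ge n/36>n/50$. Each needs its own announcement, which proves (ii). □

# References

Abdulkadiroğlu, A. and T. Sönmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66.

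Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93.

Azevedo, E. M. and J. D. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Bade, S. (2020). Random serial dictatorship: The one and only. *Mathematics of Operations Research* 45.

Brègman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady* 14.

Chen, Y. and O. Kesten (2017). Chinese college admissions and school choice reforms: A theoretical analysis. *Journal of Political Economy* 125.

Cummings, R., K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu (2016). Coordination complexity: Small information coordinating large populations. *Proceedings of ITCS*.

Fadel, R. and I. Segal (2009). The communication cost of selfishness. *Journal of Economic Theory* 144.

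Feng, D. and Y. Liu (2024). Informational size in school choice. arXiv:2407.11273.

Gonczarowski, Y. A., N. Nisan, R. Ostrovsky, and W. Rosenbaum (2019). A stable marriage requires communication. *Games and Economic Behavior* 118.

Gonczarowski, Y. A. and C. Thomas (2024). Structural complexities of matching mechanisms. *Proceedings of STOC*. arXiv:2212.08709.

Leshno, J. D. and I. Lo (2021). The cutoff structure of top trading cycles in school choice. *Review of Economic Studies* 88.

Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. *International Journal of Game Theory* 23.

McLennan, A., S. Takayama, and Y. Tamura (2025). Efficient computationally tractable school choice mechanisms. Working paper.

Mount, K. and S. Reiter (1974). The informational size of message spaces. *Journal of Economic Theory* 8.

Ortega, J. and T. Klein (2023). The cost of strategy-proofness in school choice. *Games and Economic Behavior* 141.

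Pápai, S. (2000). Strategyproof assignment by hierarchical exchange. *Econometrica* 68.

Pathak, P. A. and T. Sönmez (2013). School admissions reform in Chicago and England: Comparing mechanisms by their vulnerability to manipulation. *American Economic Review* 103.

Pycia, M. and M. U. Ünver (2017). Incentive compatible allocation and exchange of discrete resources. *Theoretical Economics* 12.

Reichelstein, S. and S. Reiter (1988). Game forms with minimal message spaces. *Econometrica* 56.

Rivest, R. L. and J. Vuillemin (1976). On recognizing graph properties from adjacency matrices. *Theoretical Computer Science* 3.

Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory* 136.

Shapley, L. S. and M. Shubik (1971). The assignment game I: The core. *International Journal of Game Theory* 1.

Takamiya, K. (2001). Coalition strategy-proofness and monotonicity in Shapley–Scarf housing markets. *Mathematical Social Sciences* 41.
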